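# Identifiability Guarantees for Nonlinear Delayed Systems from Two Samples per Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical systems are recorded at a rate set by the instrument, so a longer experiment gives more samples but not finer ones. The finite-sample guarantee of Boussard, Debouchage and Saulus (2026) for the drivers and drift of a stochastic delay differential equation needs a sampling step that shrinks with the signal strength and the error probability. We remove this requirement for systems with linear damping and bounded Lipschitz feedback, a nonparametric class that contains their confined neural networks. Under a sharp Nyquist condition on the damping matrix alone, two samples per common period of the delays identify the drivers, the drift and the noise covariance. An $L_0$-penalized likelihood recovers all drivers of strength at least $s$, with probability $1-\delta$, from $\mathrm{poly}(1/s)\log(1/\delta)$ samples of one trajectory. For finite libraries of features, $s^{-2-\eta}\log(1/\delta)$ samples suffice for every $\eta>0$. The exponent 2 cannot be lowered, even with continuous observation.

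## 1 Introduction

Delayed feedback governs many physiological, neural and climate systems, and stochastic delay differential equations (SDDEs) are the usual model for it. To interpret a fitted SDDE, one needs to know that the data determine its drivers: which variable acts on which, and at what lag.

Boussard et al. (2026) prove this at the population level. Their Theorem 4 then gives exact support recovery from one stationary, discretely observed trajectory. It concerns a penalized regression of Euler increments, whose bias must be smaller than the weakest driver. For signal strength $s$ and error probability $\delta$, their bound typically asks for a step $\Delta\lesssim\delta^2s^4$ and a horizon $T\gtrsim s^{-4}$ (Appendix B). Once the step is too coarse, no horizon satisfies the condition.

At a fixed step it is not clear that the drivers are identifiable at all. Indirect effects build up between observations and look like direct ones. The drift also reads the past at unobserved times, so the samples are in general not a Markov chain of any order. We show that neither effect prevents recovery.

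**Main contributions:**

- We prove nonparametric identifiability of nonlinear SDDEs at a fixed step, with no smallness condition on the feedback (Theorem 1).
- We give a finite-sample support recovery theorem with no discretisation term. It needs no stationary start and depends logarithmically on $1/\delta$ (Theorem 3).
- For finite libraries, we lower the required number of samples from order $\delta^{-2}s^{-8}$ to $s^{-2-\eta}\log(1/\delta)$, which is optimal up to $\eta$ (Corollary 1).
- We show that the Euler estimator fails at a fixed step, and that the original assumptions must be restricted for any estimator to succeed (Proposition 1).

## 2 Related work

Support recovery for diffusions without delay has been studied by Bento and Ibrahimi (2013), Bellot et al. (2022) and Marushkevych et al. (2025). The closest work is Boussard et al. (2026), from which we take the model, the signal strength and the final margin argument.

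Fixed-step inference is mostly developed for Markov processes. Phillips (1973) described aliasing in linear systems. Gobet et al. (2004) treat scalar diffusions, and Nickl (2024) treats multidimensional reflected diffusions in divergence form. For delay equations, Küchler and Sørensen (2013) study affine, Gaussian models and take identifiability as a hypothesis. Nemoto and Shimizu (2023) allow nonlinear drifts but let both the step and the noise vanish. We know of no earlier fixed-step identifiability theorem for nonparametric nonlinear SDDEs.

Our proofs borrow several ideas. The method of steps turns an SDDE into a Markovian cascade (Frank, 2002; Zheng and Sun, 2016). Lemma 3 is the rectangle property of communication protocols (Bar-Yossef et al., 2004), which we use in the manner of the g-formula of Robins (1986). Hansen and Scheinkman (1995) based inference on the fact that a generator commutes with its transition operator. Probing a system along fast paths comes from inverse scattering (Enss and Weder, 1995). We also use the integration by parts of Bismut (1984), the method of Stein (1986), and the affinity argument of Barron and Cover (1991).

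The new steps are Propositions 2 and 3. The first passes quantitatively from the samples to the cascade. The second inverts the cascade, with enough control in its depth to remove the unobserved past.

## 3 Method

We study the equation in $\mathbb R^D$

$$dX_t=G(Z_t)\,dt+\Sigma\,dW_t,\qquad Z_t=(X_t,X_{t-\tau_1},\dots,X_{t-\tau_q}),\tag{1}$$

with known lags $0<\tau_1<\dots<\tau_q$ and $q\ge1$. The initial history $\varphi$ is continuous and independent of $W$, and $\|\varphi\|$ is its supremum norm. The unknown model is $\vartheta=(G,S)$, where $S=\Sigma\Sigma^\top$.

A binary array $M$ is a *mask* for $G$ if $G_j$ depends on coordinate $i$ of block $a$ only when $M^a_{ij}=1$. It is *faithful* if the converse also holds. All proofs are in Appendix A.

### 3.1 Sampling and model class

We observe two points in each common period of the lags.

**Assumption 1 (Sampling).** The lags are integer multiples of some $\tau>0$. For a fixed $\Delta\in(0,\tau/2]$ and a horizon $T\in\tau\mathbb N$, we observe $X_{k\tau-\Delta}$ and $X_{k\tau}$ for $1\le k\le T/\tau$.

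Every uniform grid of step $\tau/2,\tau/3,\dots$ contains these times. In particular, any uniform grid containing the lags qualifies after being halved once.

**Assumption 2 (Damped drift).** For fixed $\kappa,L>0$ and $0\le\omega<\pi/\Delta$:

- (i) **Bounded feedback:** $G(z)=-Kz_0+N(z)$ for $z=(z_0,\dots,z_q)$, where $\langle x,Kx\rangle\ge\kappa|x|^2$, and $|K|$, $\sup|N|$ and $\mathrm{Lip}(N)$ are at most $L$.
- (ii) **Non-degenerate noise:** $\kappa I\preceq S\preceq LI$.
- (iii) **Nyquist condition:** the eigenvalues of $K$ have imaginary parts in $[-\omega,\omega]$.

Let $\Theta$ be the set of these models. Condition (iii) places no restriction on $N$, and holds at every step if $K$ is symmetric or triangular. The class contains the Mackey–Glass and Ikeda equations and delayed Hopfield networks. It also contains both confined $\tanh$ architectures of Boussard et al. (2026).

Every model in $\Theta$ is dissipative in their sense, so it has a unique stationary law by their Theorem 3. We write $\mu$ for the stationary law of $Z_t$ under the true model, and set

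$$d(\vartheta,\tilde\vartheta)=\|\tilde G-G\|_{L^2(\mu)}+|\tilde S-S|.$$

A subset of $\Theta$ is a *library class* if its drifts lie in a finite-dimensional linear space and its members satisfy $KS+SK^\top\succeq\kappa^2I$. This inequality is automatic if $S$ is a multiple of the identity, or if $K$ and $S$ are both diagonal.

Constants $c,C>0$ may change from line to line. They depend only on $D$, the lags, $\tau,\Delta,\kappa,L$ and $\omega$. For a library class they may also depend on the linear space and on the chosen exponent.

### 3.2 Identifiability at a fixed step

**Theorem 1 (Identifiability).** *Under Assumption 1, let $\vartheta\ne\tilde\vartheta$ belong to $\Theta$. For any two initial laws, the laws of the infinite sample sequences under $\vartheta$ and $\tilde\vartheta$ are mutually singular. In particular, the samples identify $G$ on all of $\mathbb R^{D(q+1)}$, the covariance $S$, and the faithful mask.*

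This follows from a quantitative statement. Let $p_\vartheta$ be the density of the samples up to time $T$ when (1) starts from the zero history.

**Theorem 2 (Separation).** *Under Assumption 1, there is $\alpha\ge2$ such that, for all $\vartheta,\tilde\vartheta\in\Theta$ and all $T$,*

$$\int\sqrt{p_\vartheta\,p_{\tilde\vartheta}}\le4\exp\big(-cT\,d(\vartheta,\tilde\vartheta)^\alpha\big).$$

*Within a library class, $\alpha$ may be any number larger than 2.*

In words, evidence against a wrong model grows linearly in time, at a rate polynomial in its error.

### 3.3 Finite-sample identifiability

Let $s^a_{ij}$ be the $L^2(\mu)$ distance from $G_j$ to the functions that ignore coordinate $i$ of block $a$. Let $s_{\min}$ be its minimum over the edges of $M$, and let $d_{\max}$ be the largest in-degree.

Let $\mathcal H$ be any class of triples $(\tilde G,\tilde S,\tilde M)$ that contains the true one, with $(\tilde G,\tilde S)\in\Theta$ and $\tilde M$ a mask for $\tilde G$. Fix $\delta\in(0,1/2]$ and $\epsilon\in(0,c]$. Choose a smallest subset $\mathcal H^\circ\subset\mathcal H$ in which every triple has a neighbour with the same mask and

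$$|G^\circ(z)-\tilde G(z)|\le\epsilon(1+|z|),\qquad|S^\circ-\tilde S|\le c\delta/T.$$

Write $\mathcal N=|\mathcal H^\circ|$. The estimator is

$$(\hat\vartheta,\hat M)\in\operatorname*{arg\,min}_{(\tilde\vartheta,\tilde M)\in\mathcal H^\circ}\Big\{-\log p_{\tilde\vartheta}(\text{samples})+\lambda\|\tilde M\|_0\Big\}.$$

It uses neither the true history nor the true noise covariance.

**Theorem 3 (Exact support recovery at a fixed step).** *Let Assumptions 1 and 2 hold, let the trajectory start from any history $\varphi$, and let $\alpha$ be as in Theorem 2. Put*

$$\varepsilon_T=C\big(\log(\mathcal N/\delta)+\epsilon^2T+\|\varphi\|^2\big).$$

*If $\varepsilon_T<\min\{\lambda,\;cTs_{\min}^\alpha-\lambda d_{\max}\}$, then with probability at least $1-\delta$,*

$$\hat M=M\qquad\text{and}\qquad d(\vartheta,\hat\vartheta)^\alpha\le\frac{\varepsilon_T}{cT}.$$

If $s_{\min}>0$, the condition can always be met by lengthening the trajectory.

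**Corollary 1 (Sample complexity).** *Let $0<s\le\min(s_{\min},1/2)$. Take $\lambda/T$ and $\epsilon^2$ to be suitable constant multiples of $s^\alpha$. There is $\beta<\infty$ such that $\hat M=M$ with probability at least $1-\delta$ whenever*

$$T\ge Cs^{-\beta}\big(\log(1/\delta)+\|\varphi\|^2\big).$$

*This holds even if $\mathcal H$ contains all of $\Theta$. For a library class, $\beta$ may be any number larger than 2.*

The number of samples is $2T/\tau$.

### 3.4 Limits of fixed-step recovery

Three elementary examples explain the hypotheses, the change of estimator and the rate.

**Proposition 1 (Limits).** *Consider a uniform grid of step $\Delta$ that contains the lags.*

- *(i) Theorem 1 fails if $\omega=\pi/\Delta$ is allowed. Without the Nyquist condition, two dissipative linear systems with different faithful masks can have the same sampled law.*
- *(ii) There is a model with $s_{\min}>0$ in a library class for which, almost surely, the penalized Euler estimator of Boussard et al. (2026) returns a wrong mask for all large $T$ and every $\lambda\ge0$.*
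- *(iii) There is a library class in which, for all small $s$, recovering every mask with $s_{\min}\ge s$ with probability $1-\delta$ requires $T\ge cs^{-2}\log(1/(4\delta))$. This remains true if the whole path is observed.*

## 4 Discussion

For damped systems with bounded feedback, weak drivers call for a longer record but not for a faster instrument.

Several restrictions remain. Assumption 2 is narrower than general dissipativity: it excludes polynomial drifts such as the Lorenz system, and unbounded delayed feedback. Proposition 1(i) shows that some restriction is needed, but ours need not be the weakest. We do not settle the case of one sample per period, where Lemma 3 is unavailable.

The constants are very large, and we have not optimized the nonparametric exponent. Finally, the guarantee is statistical: we give no efficient algorithm for evaluating or minimizing the criterion.

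## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68, 2004.
- A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.
- A. Bellot, K. Branson, M. van der Schaar. Neural graphical modelling in continuous-time: consistency guarantees and algorithms. *ICLR*, 2022.
- J. Bento, M. Ibrahimi. Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077, 2013.
- J.-M. Bismut. *Large Deviations and the Malliavin Calculus*. Birkhäuser, 1984.
- J. Boussard, A. Debouchage, T. Saulus. Identifiability guarantees for drivers and dynamics of delayed physical systems. arXiv:2609.37944, 2026.
- J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47, 1979.
- V. Enss, R. Weder. The geometrical approach to multidimensional inverse scattering. *J. Math. Phys.* 36, 1995.
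- T. D. Frank. Multivariate Markov processes for stochastic systems with delays. *Phys. Rev. E* 66, 2002.
- E. Gobet, M. Hoffmann, M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2004.
- L. P. Hansen, J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.
- U. Küchler, M. Sørensen. Statistical inference for discrete-time samples from affine stochastic delay differential equations. *Bernoulli* 19, 2013.
- D. Marushkevych, F. Pina, M. Podolskij. Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703, 2025.
- H. Nemoto, Y. Shimizu. Statistical inference for discretely sampled stochastic functional differential equations with small noise. arXiv:2303.10807, 2023.
- R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.
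- P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics* 1, 1973.
- J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1986.
- C. Stein. *Approximate Computation of Expectations*. IMS, 1986.
- Y. Zheng, X. Sun. Governing equations for probability densities of stochastic differential equations with discrete time delays. arXiv:1609.03186, 2016.

## A Proofs

We first show that the samples determine the time-$\Delta$ transition operator of a Markovian cascade (Proposition 2). We then show that this operator determines the model (Proposition 3). Together these give Theorem 2. A change of measure (Lemma 5) then gives Theorems 1 and 3.

### A.1 Notation

By inserting unused arguments we may assume $\tau_a=a\tau$ in Sections A.1–A.6. We take $\Sigma=S^{1/2}$ and put

$$E_t=e^{-Kt},\qquad\Gamma_t=\int_0^tE_sSE_s^\top ds,\qquad U_t=\int_0^tE_{t-s}\Sigma\,dW_s.$$

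We write $E,\Gamma$ when $t=\Delta$, and $E',\Gamma'$ when $t=\Delta':=\tau-\Delta\ge\Delta$. Tildes refer to a second model. Since $N$ is bounded and $|E_t|\le e^{-\kappa t}$,

$$X_t=E_tX_0+U_t+O(1),\tag{2}$$

where the remainder is at most $L/\kappa$ on every path. Letting $t\to\infty$ shows that $\int e^{c|z|^2}d\mu\le C$.

For a Lipschitz function $h$, set

$$\|h\|_*=|h(0)|+\mathrm{Lip}(h),\qquad\|h\|_w=\sup_ze^{-c_0|z|^2}|h(z)|.$$

The constant $c_0$ is fixed in Section A.5, small enough that $\|h\|_{L^2(\mu)}\le C\|h\|_w$.

The *cascade* of depth $n\ge3q$ is the diffusion $\mathbf Y=(Y^0,\dots,Y^n)$ given by

$$dY^k_s=G(Y^k_s,\dots,Y^{k+q}_s)\,ds+\Sigma\,dW^k_s,\qquad Y^k\equiv0\text{ for }k>n,$$

with independent Brownian motions. We call $Y^k$ a *layer* and $(Y^k,\dots,Y^{k+q})$ a *window*, and write $h^k(\mathbf x)=h(x^k,\dots,x^{k+q})$. The cascade has drift $\mathbf G$, semigroup $P_s$ and generator $\mathcal L$. Matrices act layer by layer, and each layer satisfies (2). Constants never depend on $n$.

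### A.2 Preliminary bounds

Deep layers of the cascade have little effect on the first ones.

**Lemma 1 (Locality).** *For $\gamma\in(0,1]$ let $|\mathbf x|_\gamma=\sum_k\gamma^k|x^k|$. Two solutions driven by the same noise satisfy*

$$|\mathbf Y_s-\mathbf Y'_s|_\gamma\le C_\gamma|\mathbf Y_0-\mathbf Y'_0|_\gamma,\qquad s\le\Delta.$$

*If $\mathbf Y'$ uses arbitrary continuous paths in the layers $k>n$, the bound increases by $C_\gamma\gamma^n$.*

*Proof.* The drift $\mathbf G$ is $C\gamma^{-q}$-Lipschitz for $|\cdot|_\gamma$. Changing the layers $k>n$ alters it only in the layers $k>n-q$, by at most $2L$ each. Apply Grönwall's inequality. ∎

**Lemma 2 (Gaussian bounds).**

*(a) Start (1) from the zero history. For $0\le\theta\le c$ and distinct nonnegative multiples $s_1,\dots,s_J$ of $\tau$,*

$$\mathbb E\,e^{\theta\int_0^T(1+|X_t|^2)dt}\le e^{C\theta T},\qquad\mathbb E\,e^{c\sum_j|X_{s_j}|^2}\le e^{CJ}.$$

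*(b) Let $t\in[\Delta,\tau]$ and $X_0=y$. Whatever the delayed paths, $X_t$ has a density whose value at $E_ty+\zeta$ is at least*

$$\exp\big(-\tfrac12\langle\zeta,\Gamma_t^{-1}\zeta\rangle-C(1+|\zeta|)\big).$$

*Proof.* (a) By (2) it suffices to treat $U$, whose covariance is bounded by $Ce^{-\kappa|t-s|}$. By Schur's test, the covariance operator $\mathcal C$ has norm at most $C$ in both cases. Its trace is $O(T)$ or $O(J)$. For $4\theta\|\mathcal C\|\le1$ we have $\det(I-2\theta\mathcal C)^{-1/2}\le e^{2\theta\operatorname{tr}\mathcal C}$.

(b) Work under the law with $N=0$. By Girsanov's theorem and Jensen's inequality, the density is at least the Gaussian one times

$$\exp\Big(\mathbb E\Big[\int_0^tu\cdot dW\,\Big|\,U_t=\zeta\Big]-C\Big),$$

where $u$ is bounded and adapted. Put

$$\psi_s=\Sigma^\top E_{t-s}^\top\Gamma_{t-s}^{-1}\int_s^tE_{t-r}\Sigma\,dW_r.$$

For smooth compactly supported $\phi\ge0$, Itô's formula and Gaussian integration by parts show that the martingale representation of $\phi(U_t)$ has integrand $\mathbb E[\phi(U_t)\psi_s\mid\mathcal F_s]$. Hence

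$$\Big|\mathbb E\Big[\phi(U_t)\int_0^tu\cdot dW\Big]\Big|\le C\int_0^t\mathbb E\big[\phi(U_t)|\psi_s|\big]\,ds.$$

The pair $(\psi_s,U_t)$ is centred Gaussian, with $\mathrm{Cov}(\psi_s,U_t)=\Sigma^\top E_{t-s}^\top$ and $\mathbb E|\psi_s|^2\le C/(t-s)$. So $\mathbb E[|\psi_s|\mid U_t]\le C|U_t|+C(t-s)^{-1/2}$. Since $\phi$ is arbitrary, the conditional expectation above is $O(1+|\zeta|)$. ∎

### A.3 From the samples to the cascade

Write $x_i=X_{i\tau-\Delta}$ and $y_i=X_{i\tau}$. The samples cut the path into *short arcs* $A_i$, from $x_i$ to $y_i$, and *long arcs* $A'_i$, from $y_{i-1}$ to $x_i$. The lags are multiples of $\tau$, so the delayed arguments of an arc lie on earlier arcs of the same kind. The two kinds interact only through the observed endpoints.

A *product start* consists of a value $y_0$ and independent laws $\varpi,\varpi'$ for the last $q$ short arcs and the last $q$ long arcs. A deterministic history is an example.

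**Lemma 3 (Product structure).** *From a product start, $(x_1,y_1,\dots,x_j,y_j)$ has a density $a_jb_j$ with the following properties, where $a_0=b_0=1$.*

- *(a) For fixed $x$, $a_j$ is the density of the endpoints $y$ of short arcs launched from the prescribed points $x_1,\dots,x_j$.*
- *(b) The ratios $a_j/a_{j-1}$ and $b_j/b_{j-1}$ are the conditional densities of $y_j$ and $x_j$ given the earlier samples. They obey the bound of Lemma 2(b).*
- *(c) Given the samples up to time $j\tau$, the process again has a product start.*

*Proof.* Disintegrate the law of a short arc, given its starting point and the earlier short arcs, along its endpoint. This gives $dy_i\,\mathcal K^{y_i}(x_i,A_{<i};dA_i)$, where the mass of $\mathcal K^{y_i}$ is the endpoint density. Do the same for long arcs.

Disjoint arcs use independent noise. The joint law of samples and arcs is therefore

$$dx\,dy\;\Big[\varpi(dA_{\le0})\prod_{i=1}^j\mathcal K^{y_i}(x_i,A_{<i};dA_i)\Big]\Big[\varpi'(dA'_{\le0})\prod_{i=1}^j\mathcal K'^{\,x_i}(y_{i-1},A'_{<i};dA'_i)\Big].$$

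Let $a_j$ and $b_j$ be the masses of the two brackets. Then (a) holds by construction. Each ratio in (b) is a mixture of endpoint densities, which proves (b). For fixed samples the display is a product measure, which proves (c). ∎

Call a $C^1$ function $F$ of $y=(y^0,\dots,y^{3q})$ *$R$-admissible* if $|F|+|\nabla F|\le e^{R|y|}$. Let $\mathcal B_R$ be the set where $|x^k|\le R$ for $k\le q$ and $|x^k|\le1$ for $q<k\le n$. We compare two cascades through

$$\mathsf d_n(R)=\sup_{F\ R\text{-admissible}}\int_{\mathcal B_R}|(P_\Delta-\tilde P_\Delta)F(\mathbf x)|\,d\mathbf x.$$

**Proposition 2 (The samples control the cascade).** *There is $\nu\in(0,1]$ with the following property. Fix $r_0$, and give $\vartheta,\tilde\vartheta\in\Theta$ product starts with the same value $y_0$, where $|y_0|\le r_0$. Let $H$ be the $L^2$ distance between the square roots of their sample densities over $n+1$ periods. Then, for $R\ge1$ and $\gamma\in(0,1]$,*

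$$\mathsf d_n(R)\le C^ne^{CR^2}\big(H^\nu+C_\gamma\gamma^n\big),$$

*where $C$ depends on $r_0$ but not on $\gamma$. One may take $\nu=1$ if $KS+SK^\top\succeq\kappa^2I$ and $|\tilde K-K|+|\tilde S-S|\le c$.*

*Proof.* Write $a=a_{n+1}$ and $b=b_{n+1}$, and identify arc $i$ with layer $n+1-i$.

*Step 1: Isolating the short arcs.* Pass from $ab$ to $\tilde ab$ by replacing the factors $\mathsf a_i=a_i/a_{i-1}$ with $\tilde{\mathsf a}_i$ one at a time, starting from the last. Let $p_i$ be the density of the samples preceding $y_i$. All later factors integrate to one, so the $i$th replacement moves the square root in $L^2$ by

$$\big\|\sqrt{p_i\mathsf a_i}-\sqrt{p_i\tilde{\mathsf a}_i}\big\|_2\le\big\|\sqrt{p_i\mathsf a_i}-\sqrt{\tilde p_i\tilde{\mathsf a}_i}\big\|_2+\big\|\sqrt{\tilde p_i}-\sqrt{p_i}\big\|_2\le2H.$$

Hence $\int(\sqrt a-\sqrt{\tilde a})^2b\le4(n+1)^2H^2$.

*Step 2: Removing the weight $b$.* Put $\nu'=\nu/(2-\nu)$. We have $|a-\tilde a|\le|\sqrt a-\sqrt{\tilde a}|^\nu(\sqrt a+\sqrt{\tilde a})^{2-\nu}$. Hölder's inequality gives

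$$\int_{\mathcal B_R}\!\int|F||a-\tilde a|\le\big(2(n+1)H\big)^\nu\Big(2\int_{\mathcal B_R}\!\int(a+\tilde a)\,|F|^{2/(2-\nu)}\,b^{-\nu'}\Big)^{1-\nu/2}.$$

Under $a$, (2) gives $y_i=Ex_i+U^{(i)}+O(1)$, with independent $U^{(i)}\sim\mathrm N(0,\Gamma)$. By Lemma 3(b), for $\mathbf x\in\mathcal B_R$,

$$|F|^{2/(2-\nu)}b^{-\nu'}\le\prod_i\exp\Big(\tfrac{\nu'}2\langle E'U^{(i)},\Gamma'^{-1}E'U^{(i)}\rangle+Cw_i|U^{(i)}|+Cw_i^2\Big).$$

Here $w_i=R$ in layers $0,\dots,3q$, and $w_i=1$ otherwise. The same holds under $\tilde a$, with $U^{(i)}\sim\mathrm N(0,\tilde\Gamma)$. The expectation of the product is at most $C^ne^{CR^2}$ provided that

$$\nu'E'\Gamma E'^\top\preceq(1-c)\Gamma'\quad\text{and}\quad\nu'E'\tilde\Gamma E'^\top\preceq(1-c)\Gamma'.\tag{3}$$

This holds throughout $\Theta$ if $\nu$ is small.

If $KS+SK^\top\succeq\kappa^2I$, then $\frac d{ds}E_sSE_s^\top\preceq-cI$ on $[0,\tau]$. Thus $\Gamma\preceq\Delta S$, and

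$$\Gamma'\succeq\Delta'E'SE'^\top+cI\succeq E'\Gamma E'^\top+cI.$$

So (3) holds with $\nu=1$ when $(\tilde K,\tilde S)$ is close to $(K,S)$. In either case, $\mathcal B_R$ has volume at most $C^nR^C$, and we obtain $\int_{\mathcal B_R}\int|F||a-\tilde a|\le C^ne^{CR^2}H^\nu$.

*Step 3: Removing the hidden past.* By Lemma 3(a), $a$ is the time-$\Delta$ density of the cascade started from $\mathbf x$, with random paths of law $\varpi$ in the layers $k>n$. Replacing those paths by zero moves layers $0,\dots,3q$ by at most $C_\gamma\gamma^n$, by Lemma 1. The bound on $\nabla F$ and (2) give, on $\mathcal B_R$,

$$\Big|\int Fa\,dy-P_\Delta F(\mathbf x)\Big|\le C_\gamma\gamma^ne^{CR^2}.$$

The same holds for $\tilde a$. Integrate over $\mathcal B_R$ and add Step 2. ∎

### A.4 The cascade under a large tilt

Under an exponential tilt of size $R$, the bounded feedback becomes a lower-order effect. In this section $N$ is smooth with bounded derivatives, although constants depend only on Assumption 2. Let $R\ge R_0$, a large constant, and put $\ell=R^{5/6}$.

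Say that a random window $\zeta$ is *concentrated at* $z^*$ if $\mathbb Ee^{c|\zeta-z^*|^2}\le e^{CR}$. If also $|z^*|\le R/2$ and $c_0\le c/16$, then

$$\mathbb E|\zeta-z^*|\le C\sqrt R,\qquad\mathbb E\big[(1+|\zeta|)e^{c_0|\zeta|^2};\,|\zeta|>R\big]\le C/R.\tag{4}$$

The first bound is Jensen's inequality. For the second, $|\zeta|>R$ forces $|\zeta-z^*|\ge|\zeta|/2$, so the integrand is at most $Ce^{c|\zeta-z^*|^2-cR^2/8}$.

Let $\xi$ be supported on layers $0,\dots,q$, with $|\xi|\le CR$. We use two kinds of test function $f$, time $t$ and starting point $\mathbf x$.

- **Free:** $f(\mathbf y)=e^{\langle\xi,\mathbf y\rangle}$, with any $t\le\Delta$ and any $\mathbf x$.
- **Pinned:** $t=\Delta$, two centres satisfy $\mathbf y^*=E\mathbf x^*+\Gamma\xi$, the start satisfies $|x^k-x^{*k}|\le1$ for all $k$, and

$$f(\mathbf y)=e^{\langle\xi,\mathbf y\rangle}\prod_{k\le2q}\prod_{i\le D}\operatorname{sech}\big(\ell(y^k_i-y^{*k}_i)\big).$$

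Set $u_s=P_{t-s}f$, $u=u_0$ and $\xi_s=E_{t-s}^\top\xi$. Let $\mathbb Q$ be the law of the cascade from $\mathbf x$, reweighted by $f(\mathbf Y_t)/u(\mathbf x)$. Let $\Pi$ be the law on $\mathbb R^{D(2q+1)}$ whose coordinates are independent with density proportional to $\operatorname{sech}$.

**Lemma 4 (Tilted estimates).**

*(a) In both cases, at $\mathbf x$ and for every layer $k$,*

$$\Big|\frac{\nabla_ku}u-\xi_0^k\Big|+\frac1R\Big|\frac{\nabla_k^2u}u-\xi_0^k\otimes\xi_0^k\Big|\le CR^{3/4}2^{-k/4}.$$

*(b) In the pinned case, under $\mathbb Q$, each window of $\mathbf Y_\Delta$ is concentrated at the same window of $\mathbf y^*$. The law of $\Xi=\ell\,(Y^k_\Delta-y^{*k})_{k\le2q}$ is within $CR^{-1/6}$ of $\Pi$ in total variation.*

*Proof.*

*Step 1: Comparison with a Gaussian shift.* Let $\mathbb Q_0$ be the law reweighted in proportion to $e^{\langle\xi,\mathbf U_t\rangle}$. Under $\mathbb Q_0$, the process $\mathbf W'=\mathbf W-\int_0^\cdot\Sigma^\top\xi_s\,ds$ is Brownian. Each layer of $\mathbf Y_t-E_t\mathbf x-\Gamma_t\xi$ is then a centred Gaussian plus $O(1)$.

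By (2), $d\mathbb Q/d\mathbb Q_0$ is proportional to $e^{O(R)}\chi$. Here $\chi\le1$ is the product of sech factors, or $\chi=1$ in the free case. Jensen's inequality and $\operatorname{sech}v\ge e^{-|v|}$ give $\mathbb E_{\mathbb Q_0}\chi\ge e^{-C\ell}$. Hence

$$d\mathbb Q/d\mathbb Q_0\le e^{CR}.\tag{5}$$

This proves the concentration in (b).

*Step 2: Integration by parts.* Let $v$ be a deterministic Lipschitz path. Apply Girsanov's theorem to $\mathbf Y+\theta v$ and differentiate at $\theta=0$. This gives

$$\langle v_0,\nabla P_sF(\mathbf x)\rangle=\mathbb E\langle v_s,\nabla F(\mathbf Y_s)\rangle+\mathbb E[F(\mathbf Y_s)I],\qquad I=\int_0^s\langle\Sigma^{-1}(\nabla\mathbf G\,v-\dot v),d\mathbf W\rangle.\tag{6}$$

For a unit vector $e$ in one layer, let $I_e^{[a,b]}$ be this integral over $[a,b]$ when $v$ decreases linearly from $e$ to $0$.

Substitute $d\mathbf W=d\mathbf W'+\Sigma^\top\xi_s\,ds$. The drift part is $\langle e,\xi_a\rangle+O(R(b-a))$. The martingale part has quadratic variation at most $C/(b-a)$, so it is sub-Gaussian under $\mathbb Q_0$. By (5) and Jensen's inequality,

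$$\big\|I_e^{[a,b]}-\langle e,\xi_a\rangle\big\|_{L^2(\mathbb Q)}\le C\Big(R(b-a)+\sqrt{R/(b-a)}\Big).\tag{7}$$

If $v$ increases from $0$ to $e$, the same bound holds with $-\langle e,\xi_b\rangle$ in place of $\langle e,\xi_a\rangle$. For $b-a=r:=R^{-1/3}$ the bound is $CR^{2/3}$.

*Step 3: Derivatives at the start.* Let $e,e'$ lie in layer $k$. The function $f$ depends on layers $0,\dots,2q$ and satisfies $|\nabla f|\le CRf$. Lemma 1 with $\gamma=1/2$ therefore gives, everywhere,

$$|\partial_eu_s|+|\langle\partial_e\mathbf G,\nabla u_s\rangle|\le CR2^{-k}u_s.\tag{8}$$

Differentiating the backward equation gives, for $b\le t$,

$$\partial_eu=P_b\,\partial_eu_b+\int_0^bP_s\langle\partial_e\mathbf G,\nabla u_s\rangle\,ds.\tag{9}$$

Let $b\le2r$. By (8), the integral is $O(R^{2/3}2^{-k})u$. By (6)–(8), its derivative along $e'$ is at most

$$CR2^{-k}u\int_0^b\big(R+\sqrt{R/s}\big)\,ds\le CR^{5/3}2^{-k}u.$$

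Suppose $t\ge2r$, and take $b=r$. By (6) and the Markov property,

$$\frac{\partial_eu}u=\mathbb E_{\mathbb Q}I_e^{[0,r]},\qquad\frac{\partial_{e'}P_r\partial_eu_r}u=\frac{\mathbb E\big[\partial_eu_r(\mathbf Y_r)I_{e'}^{[0,r]}\big]}u=\mathbb E_{\mathbb Q}\big[I_e^{[r,2r]}I_{e'}^{[0,r]}\big].$$

By (7), the left side of (a) is $O(R^{2/3})$. By (8), applied to $\partial_eu$ and to the middle expression, it is also $O(R2^{-k})$. The geometric mean with weights $3/4$ and $1/4$ gives (a).

The case $t<2r$ occurs only for free $f$. Take $b=t$ in (9). The first term is then $\langle e,\xi\rangle u$, and $|\xi-\xi_0|\le CR^{2/3}$, so (a) follows again.

*Step 4: The law of the endpoint.* Apply (6) to $F=f\,\phi(\Xi)$, with $v$ zero until $\Delta-r$ and then increasing to a coordinate vector. By (7),

$$\big|\mathbb E_{\mathbb Q}[\partial_i\phi(\Xi)-\tanh(\Xi_i)\phi(\Xi)]\big|\le CR^{2/3}\ell^{-1}\|\phi\|_\infty.\tag{10}$$

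Let $\psi$ be smooth and compactly supported, with $|\psi|\le1$. Let $\psi_i$ be $\psi$ with its first $i$ variables integrated against $\Pi$. Define, integrating in the $i$th variable,

$$\phi_i(v)=\cosh(v_i)\int_{-\infty}^{v_i}(\psi_{i-1}-\psi_i)\operatorname{sech}.$$

The integral over the whole line vanishes, so $|\phi_i|\le2\cosh(v_i)\int_{|v_i|}^\infty\operatorname{sech}\le4$. Moreover,

$$\sum_i\big(\partial_i\phi_i-\tanh(v_i)\phi_i\big)=\psi-\Pi(\psi).$$

Summing (10) over $i$ proves the total variation bound. ∎

### A.5 From the cascade to the drift

**Proposition 3 (Stability).** *Let $\vartheta,\tilde\vartheta\in\Theta$, $h=\tilde G-G$ and $B=\tilde S-S$. For all $n\ge3q$ and $R_1\ge R_0$,*

$$\|h\|_w+|B|\le Ce^{-cR_1^2}\|h\|_*+C^ne^{CR_1^2}\,\mathsf d_n(CR_1).$$

If two cascades have nearly the same transition operator, the difference of their generators nearly commutes with it. Under a large tilt, this forces $h$ to be nearly affine in $z_0$ and independent of the delayed arguments. The Nyquist condition then removes the affine part.

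*Proof.* We may mollify $N$ and $\tilde N$. This preserves Assumption 2 and does not increase $\mathrm{Lip}(h)$. The other quantities in the statement converge as the mollification is removed, by Grönwall's inequality. So Lemma 4 applies.

Fix $R\in[R_0,R_1]$, and put $\sigma=e^{-R_1^2}$ and

$$m=e^{c_0R^2}\|h\|_w+R|B|,\qquad\mathcal D=\sigma\|h\|_*+C^ne^{CR_1^2}\mathsf d_n(CR_1),\qquad\mathcal E=R^{-1/6}m+\mathcal D.$$

Then $|h(z)|\le m$ for $|z|\le R$. In Steps 1–3, constants do not depend on $c_0$.

Given $\mathbf x^*$, let $g$ be a product of rescaled smooth bump densities centred at $\mathbf x^*$. They have radius $\sigma$ in layers $k\le2q$ and radius 1 in the others. When $\mathbf x^*$ is supported on layers $0,\dots,q$ and $|\mathbf x^*|\le R$, the support of $g$ lies in $\mathcal B_{2R}$, and

$$\|g\|_\infty+\|\tilde{\mathcal L}^*g\|_\infty\le C^ne^{CR_1^2}.$$

Finally, let

$$V=\tilde{\mathcal L}-\mathcal L=\sum_k\Big(\langle h^k,\nabla_k\rangle+\tfrac12\operatorname{tr}(B\nabla_k^2)\Big).$$

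*Step 1: The commutator.* Let $\mathbf x^*$ have first window $z$, with $|z|\le R$. Let $\mathbf y^*$ have layer 0 equal to $y$, with $|y|\le R/2$. All their other layers are zero. Take $\xi=\Gamma^{-1}(\mathbf y^*-E\mathbf x^*)$ and the pinned function $f$.

Each generator commutes with its own semigroup, so

$$Vu-P_\Delta Vf=\tilde{\mathcal L}(P_\Delta-\tilde P_\Delta)f-(P_\Delta-\tilde P_\Delta)\tilde{\mathcal L}f.$$

Both $f$ and $\tilde{\mathcal L}f$ are $CR^3$ times a $CR$-admissible function. Jensen's inequality gives $\int gu\ge e^{-CR^2}$. Integrate against $g$ and move the first $\tilde{\mathcal L}$ onto $g$. We obtain

$$\Big|\int g\,(Vu-P_\Delta Vf)\Big|\le\mathcal D\int gu.\tag{11}$$

On the support of $g$, we have $h^k(\mathbf x)=h^k(\mathbf x^*)+O(\sigma\|h\|_*)$ for $k\le q$, and $|h^k(\mathbf x)|\le m$ for $k>q$. Summing Lemma 4(a) over the layers gives

$$\frac{Vu}u=\sum_{k\le q}\Big(\langle\xi^k,Eh^k(\mathbf x^*)\rangle+\tfrac12\langle\xi^k,EBE^\top\xi^k\rangle\Big)+O(R\mathcal E).$$

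Define $\bar h(\zeta)=\int(h\mathbf 1_{|\cdot|\le R})(\zeta+v/\ell)\,\Pi(dv)$, using $D(q+1)$ coordinates of $\Pi$. Then $|\bar h|\le m$. Lemma 4(b) and (4) give $\mathbb E_{\mathbb Q}|h^k(\mathbf Y_\Delta)|\le Cm$ for all $k$, and

$$\mathbb E_{\mathbb Q}h^k(\mathbf Y_\Delta)=\bar h^k(\mathbf y^*)+O(R^{-1/6}m),\qquad k\le q.$$

Also $\nabla f/f=\xi+O(\ell)$ and $\nabla^2f/f=\xi\otimes\xi+O(R\ell)$, and both vanish beyond layer $2q$. Thus

$$\frac{P_\Delta Vf}u=\mathbb E_{\mathbb Q}\frac{Vf}f(\mathbf Y_\Delta)=\sum_{k\le q}\Big(\langle\xi^k,\bar h^k(\mathbf y^*)\rangle+\tfrac12\langle\xi^k,B\xi^k\rangle\Big)+O(R\mathcal E).$$

Insert both expansions in (11), and write $B_1=B-EBE^\top$. This yields

$$\Psi(z,y):=\sum_{k\le q}\Big(\langle\xi^k,\bar h^k(\mathbf y^*)-Eh^k(\mathbf x^*)\rangle+\tfrac12\langle\xi^k,B_1\xi^k\rangle\Big)=O(R\mathcal E).$$

*Step 2: The difference is nearly affine.* Form $\Psi(z,y)-\Psi(z,0)-\Psi(0,y)+\Psi(0,0)$. The terms with $k\ge1$ do not depend on $y$, so they cancel. The term $k=0$ gives

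$$\big\langle\Gamma^{-1}y,\,E(h(z)-h(0))\big\rangle+\big\langle\Gamma^{-1}Ez_0,\;\bar h(y,0,\dots,0)-\bar h(0)+B_1\Gamma^{-1}y\big\rangle=O(R\mathcal E).$$

The second term is linear in $z_0$, with coefficients $O(m)$. Let $y$ run over $R/2$ times the coordinate vectors. We find a matrix $\Omega$, with $|\Omega|\le Cm/R$, such that

$$h(z)=h(0)+\Omega z_0+O(\mathcal E)\qquad\text{for }|z|\le R.\tag{12}$$

*Step 3: The affine part is small.* Now take the free function $f=e^{\langle\xi,y^0\rangle}$, $t=\Delta$ and $\mathbf x^*=(x,0,\dots,0)$. Here $x,\xi\in\mathbb R^D$ have norm at most $c_1R$, for a small constant $c_1$.

Let $\Phi(s)=\int g\,\tilde P_su_s$. Its endpoint values are $\int gP_\Delta f$ and $\int g\tilde P_\Delta f$, both at least $e^{-CR^2}$. Hence

$$|\log\Phi(\Delta)-\log\Phi(0)|\le\mathcal D.$$

The derivative $(\log\Phi)'(s)$ is the mean of $(Vu_s/u_s)(\tilde{\mathbf Y}_s)$ under the second model, started from $g$ and reweighted by $u_s(\tilde{\mathbf Y}_s)$. By (2), $u_s(\mathbf y)$ is proportional to $e^{\langle\xi_s,y^0\rangle+O(R)}$. So the comparison (5) applies, conditionally on the starting point.

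It shows that the first window of $\tilde{\mathbf Y}_s$ is concentrated at $(\tilde E_sx+\tilde\Gamma_s\xi_s,0,\dots,0)$, and every other window at $0$. The centre has norm at most $R/2$ if $c_1$ is small. Lemma 4(a), (4) and (12) give

$$(\log\Phi)'(s)=\big\langle\xi_s,\,h(0)+\Omega(\tilde E_sx+\tilde\Gamma_s\xi_s)\big\rangle+\tfrac12\langle\xi_s,B\xi_s\rangle+O(R\mathcal E).\tag{13}$$

Integrate over $s$ and take the part that is odd in $\xi$. For all $|x|\le c_1R$,

$$\Big(\int_0^\Delta E_s\,ds\Big)h(0)+\Big(\int_0^\Delta E_{\Delta-s}\Omega\tilde E_s\,ds\Big)x=O(\mathcal E).\tag{14}$$

Consider the three linear maps

$$v\mapsto\int_0^\Delta E_sv\,ds,\qquad\Omega\mapsto\int_0^\Delta E_{\Delta-s}\Omega\tilde E_s\,ds,\qquad B\mapsto\int_0^\Delta E_sBE_s^\top ds.$$

Their eigenvalues are

$$\int_0^\Delta e^{-as}ds,\qquad e^{-a\Delta}\int_0^\Delta e^{(a-\tilde a)s}ds,\qquad\int_0^\Delta e^{-(a+a')s}ds,$$

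where $a,a'$ are eigenvalues of $K$ and $\tilde a$ is one of $\tilde K$. The first and third are nonzero because $a$ and $a'$ have positive real part. The second is nonzero because $|\mathrm{Im}(a-\tilde a)|\Delta<2\pi$.

The admissible matrices $K$ form a compact set, so the three inverses are uniformly bounded. Thus (14) gives $|h(0)|+R|\Omega|\le C\mathcal E$. The integral of (13) then gives $R|B|\le C\mathcal E$.

*Step 4: Absorption.* With (12), we have shown that

$$\sup_{|z|\le R}|h(z)|+R|B|\le C_1\big(R^{-1/6}m+\mathcal D\big),\qquad R_0\le R\le R_1.$$

Enlarge $R_0$ so that $C_1R_0^{-1/6}\le1/6$, and then fix $c_0\le R_0^{-2}$ small enough for (4). The term $R|B|$ in $m$ is absorbed on the left. For $|z|\le R_1$, the choice $R=\max(|z|,R_0)$ gives

$$e^{-c_0|z|^2}|h(z)|\le\tfrac12\|h\|_w+C_1\mathcal D.$$

For $|z|>R_1$, the left side is at most $Ce^{-c_0R_1^2/2}\|h\|_*$. Taking the supremum bounds $\|h\|_w$ as claimed. The choice $R=R_0$ gives $|B|\le C(\|h\|_w+\mathcal D)$. ∎

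### A.6 Separation and identifiability

**Proof of Theorem 2.** Let $\rho=\|h\|_w+|B|$, which we may assume positive. Then $d(\vartheta,\tilde\vartheta)\le C\rho\le C$.

*Step 1: One block.* By Lemma 2(a) and Markov's inequality, we can fix $r_0$ with the following property. Among any $J$ distinct multiples of $\tau$, at least half satisfy $|X|\le r_0$, except with probability $e^{-J}$.

In Proposition 3, take the least $R_1\ge R_0$ for which the first term is at most $\rho/2$. Then $e^{R_1^2}\le C(1+\|h\|_*/\rho)^C$. With Proposition 2 this gives

$$\mathsf e:=\rho\,(1+\|h\|_*/\rho)^{-C}\le C_2^n\big(H^\nu+C_\gamma\gamma^n\big),\qquad n\ge3q,$$

where $C_2\ge2$ does not depend on $\gamma$.

Given $\eta>0$, take $\gamma=C_2^{-1-1/\eta}$. Let $n\ge3q$ be least such that $C_\gamma C_2^{-n/\eta}\le\mathsf e/2$. Then $n+1\le C_2^n\le C_\eta\mathsf e^{-\eta}$. Hence, for all product starts with a common value $|y_0|\le r_0$,

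$$H\ge H_*:=c_\eta\mathsf e^{(1+\eta)/\nu},\qquad\frac{H_*^2}{n+1}\ge c_\eta\,\mathsf e^{\eta+2(1+\eta)/\nu}.\tag{15}$$

*Step 2: Many blocks.* Cut $[0,T]$ into $J=\lfloor T/((n+1)\tau)\rfloor$ blocks of $n+1$ periods and a remainder. Call a block good if it begins with $|X|\le r_0$, and let $J_g$ count the good blocks.

By Lemma 3(c), both models have product starts at the beginning of each block, given the earlier samples. The conditional affinity of a good block is therefore at most $1-H_*^2/2$. That of any other piece is at most 1. Successive conditioning gives

$$\mathbb E_\vartheta\Big[\sqrt{p_{\tilde\vartheta}/p_\vartheta}\;e^{H_*^2J_g/2}\Big]\le1.$$

Split according to whether $J_g\ge J/2$, and use Cauchy–Schwarz on the complement. Since $H_*^2\le2$,

$$\int\sqrt{p_\vartheta p_{\tilde\vartheta}}\le e^{-H_*^2J/4}+e^{-J/2}\le4\exp\Big(-\frac{H_*^2T}{4(n+1)\tau}\Big).$$

*Step 3: The exponent.* On $\Theta$ we have $\|h\|_*\le C$, so $\mathsf e\ge c\rho^{C+1}$. Then (15) with $\eta=1$ gives a finite $\alpha$.

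In a library class, $\|\cdot\|_*$ and $\|\cdot\|_w$ are equivalent norms. So $\mathsf e\ge c\rho$ and $|\tilde K-K|\le\mathrm{Lip}(h)\le C\rho$. If $\rho\le c$, we may take $\nu=1$, which gives $\alpha=2+3\eta$. If $\rho>c$, the rate in (15) is bounded below by a constant, which is enough. ∎

To use Theorem 2, we must pass from the true model and history to a nearby model with zero history.

**Lemma 5 (Change of model and history).** *Let $\vartheta,\vartheta^\circ\in\Theta$ satisfy $|G^\circ(z)-G(z)|\le\epsilon(1+|z|)$ and $|S^\circ-S|\le\epsilon'$, with $\epsilon,\epsilon'\le c$. For every event $\mathcal A$ determined by the samples up to time $T$,*

$$\mathbb P_{\vartheta,\varphi}(\mathcal A)\le C\epsilon'(T+\|\varphi\|)+e^{C((\epsilon+\epsilon')^2T+\|\varphi\|^2)}\,\mathbb P_{\vartheta^\circ,0}(\mathcal A)^{1/2}.$$

*Proof.*

*Step 1: Matching the noise.* Let $\mathbf X=(X_{t_k})_k$ be the samples under $\mathbb P_{\vartheta,\varphi}$. Write $(S^\circ)^{1/2}S^{-1/2}=e^A$, with $|A|\le C\epsilon'$.

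Shift the path by $\theta$ times a hat function that equals a unit vector $e$ at $t_k$ and vanishes outside the two adjacent arcs. The Girsanov density $\Lambda_\theta$ satisfies $\mathbb E(\Lambda_\theta-1)^2\le e^{C\theta^2}-1$. Letting $\theta\to0$ gives, for smooth compactly supported $F$,

$$|\mathbb E\langle e,\nabla_kF(\mathbf X)\rangle|\le C\|F(\mathbf X)\|_{L^2}.$$

For such a function $\phi$ with $|\phi|\le1$, put $\phi_r=\phi(e^{rA}\,\cdot)$. By the last bound and (2),

$$\Big|\frac d{dr}\mathbb E\phi_r(\mathbf X)\Big|=\Big|\sum_k\mathbb E\big[\operatorname{div}_k(\phi_rAX_{t_k})-\phi_r\operatorname{tr}A\big]\Big|\le C\epsilon'(T+\|\varphi\|).$$

This bounds the total variation distance between the laws of $\mathbf X$ and $e^A\mathbf X$.

The process $e^AX$ has noise covariance $S^\circ$, history $e^A\varphi$ and Lipschitz drift $G_1=e^AG(e^{-A}\,\cdot)$. Moreover, $|G_1(z)-G^\circ(z)|\le C(\epsilon+\epsilon')(1+|z|)$.

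*Step 2: Matching the drift and history.* Let $v$ equal $e^A\varphi$ up to time 0, decrease linearly to zero at the first sample time, and vanish afterwards. Let $v_t^{\rm lag}$ be its lagged vector. Under $\mathbb P_{\vartheta^\circ,0}$, the path $X+v$ has the same samples as $X$. It has the law of the process in Step 1 after reweighting by the stochastic exponential $\Lambda$ of

$$u_t=(S^\circ)^{-1/2}\big(G_1(Z_t+v_t^{\rm lag})-G^\circ(Z_t)-\dot v_t\big).$$

Here $|u_t|\le C(\epsilon+\epsilon')(1+|Z_t|)+C\|\varphi\|\mathbf 1_{t\le\tau+\tau_q}$. Lemma 2(a) gives Novikov's condition, and

$$\mathbb E\Lambda^2\le\big(\mathbb E\,e^{6\int_0^T|u|^2}\big)^{1/2}\le e^{C((\epsilon+\epsilon')^2T+\|\varphi\|^2)}.$$

Conclude by Cauchy–Schwarz. ∎

**Proof of Theorem 1.** The drifts are continuous, and $\mu$ has full support by Lemma 2(b). So $d(\vartheta,\tilde\vartheta)>0$.

Let $\mathcal A_T=\{p_{\tilde\vartheta}\ge p_\vartheta\}$. By Theorem 2, $\mathbb P_{\vartheta,0}(\mathcal A_T)$ and $\mathbb P_{\tilde\vartheta,0}(\mathcal A_T^c)$ decay exponentially. Lemma 5 with $\epsilon=\epsilon'=0$ extends this to every history.

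By Borel–Cantelli, the event that $\mathcal A_T$ occurs infinitely often has probability 0 under $\vartheta$ and 1 under $\tilde\vartheta$. Integrate over the initial laws. Finally, the faithful mask is a function of $G$. ∎

### A.7 Finite-sample identifiability

**Proof of Theorem 3.**

*Step 1: A uniform likelihood bound.* Let $(\vartheta^\circ,M)\in\mathcal H^\circ$ be the neighbour of the true triple. For $x>0$, let $\mathcal A$ be the event that some model $\tilde\vartheta$ in $\mathcal H^\circ$ satisfies

$$\log p_{\vartheta^\circ}-\log p_{\tilde\vartheta}\le2cT\,d(\vartheta^\circ,\tilde\vartheta)^\alpha-2x.$$

Theorem 2, Markov's inequality and a union bound give $\mathbb P_{\vartheta^\circ,0}(\mathcal A)\le4\mathcal Ne^{-x}$.

Since $s_{\min}\le C$, the hypothesis implies $\|\varphi\|^2\le CT$. Apply Lemma 5 with $\epsilon'=c\delta/T$ and $x=C(\log(\mathcal N/\delta)+\epsilon^2T+\|\varphi\|^2)$. It gives $\mathbb P_{\vartheta,\varphi}(\mathcal A)\le\delta$.

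Outside $\mathcal A$, compare the minimizer with $(\vartheta^\circ,M)$. Use the triangle inequality and $T\,d(\vartheta,\vartheta^\circ)^\alpha\le C(\epsilon^2T+1)$. After adjusting constants,

$$cT\,d(\vartheta,\hat\vartheta)^\alpha+\lambda\big(\|\hat M\|_0-\|M\|_0\big)\le\varepsilon_T.\tag{16}$$

*Step 2: The margin.* Suppose that exactly $J\ge1$ target coordinates lose a true driver. Then $d(\vartheta,\hat\vartheta)^2\ge Js_{\min}^2$ and $\|\hat M\|_0-\|M\|_0\ge-Jd_{\max}$. Since $\alpha\ge2$, the left side of (16) is at least $J(cTs_{\min}^\alpha-\lambda d_{\max})$, which exceeds $\varepsilon_T$.

So $\hat M$ contains $M$. Any extra edge would make the left side at least $\lambda>\varepsilon_T$. Hence $\hat M=M$, and (16) gives the error bound. ∎

**Proof of Corollary 1.** Take $\lambda=cTs^\alpha/(2D(q+1))$. Since $d_{\max}\le D(q+1)$, the minimum in Theorem 3 equals $\lambda$. Take $\epsilon^2$ to be a multiple of $s^\alpha$ small enough that $C\epsilon^2T\le\lambda/2$.

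The functions $N$ are bounded, so they need to be approximated only on a ball of radius $C/\epsilon$. Rounding their values on a grid of mesh $c\epsilon$, and rounding $K$ and $S$, gives

$$\log\mathcal N\le C\epsilon^{-C}+C\log(2+T/\delta).$$

In a library class, $\epsilon^{-C}$ is replaced by $\log(1/\epsilon)$. The condition $\varepsilon_T<\lambda$ then follows from the stated bound on $T$, with $\beta$ large in general and with any $\beta>\alpha$ in a library class. ∎

### A.8 Limits of fixed-step recovery

**Proof of Proposition 1.** Take $S=I$ throughout, with $\kappa$ small and $L$ large.

(i) Let $D=2$, $N=0$ and $K=I+\theta\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The matrix $\Gamma$ does not depend on $\theta$, and $E$ has period $2\pi/\Delta$ in $\theta$. So $\theta=\pm\pi/\Delta$ give the same sampled law. So do $\theta=0$ and $\theta=2\pi/\Delta$, whose faithful masks differ.

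(ii) Let $D=5$, and let the class consist of all drifts $-\tilde Kz_0$ allowed by Assumption 2, with their masks. The true matrix is

$$K_\theta=I-e_2e_1^\top-e_3e_2^\top-\theta e_5e_4^\top,\qquad0<\theta\le1.$$

It has eight nonzero entries, and $s_{\min}>0$. Put $K_\theta^\Delta=(I-e^{-K_\theta\Delta})/\Delta$.

The Euler criterion is the sum of $\Delta\,|(X_{t+\Delta}-X_t)/\Delta+\tilde KX_t|^2$ over the grid. Divided by $T$, it converges almost surely, uniformly in $\tilde K$, to a constant plus

$$\|(\tilde K-K_\theta^\Delta)z_0\|_{L^2(\mu)}^2.$$

The $(3,1)$ entry of $K_\theta^\Delta$ is $-\Delta e^{-\Delta}/2$. So this quantity is at least $c$ for every candidate with the true mask, uniformly in $\theta$.

The matrix $K_0^\Delta$ belongs to the class, because it is triangular and $|e^{-K_0\Delta}|<1$. It also has eight nonzero entries, and it gives the value $O(\theta^2)$. For small $\theta$ it eventually beats every candidate with the true mask, at equal penalty.

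(iii) Let $D=q=1$, $\tau_1=\tau$ and $G_\theta(z)=-z_0+\theta\tanh z_1$, with $\theta\in[0,1]$. By (2) and two applications of Lemma 2(b), $\mu$ has density at least $c$ on $[-1,1]^2$. Hence $s_{\min}\ge c\theta$ for $\theta>0$, and $s_{\min}\ge c$ for $\theta=0$.

The models $G_0$ and $G_\theta$ have different masks. From the zero history, their path laws have Kullback–Leibler divergence $\mathrm{KL}\le\theta^2T/2$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979). So $4\delta\ge e^{-\theta^2T/2}$. Take $\theta=s/c$. ∎

## B Comparison with the Euler guarantee

Theorem 4 of Boussard et al. (2026) requires its error bound to lie below a margin of at most $Ts_{\min}^2$. That bound contains a term of order at least $\sqrt T$. It also contains a term of order $T\omega_G(\Delta)/\delta$, where $\omega_G$ is the mean-square modulus of continuity of $t\mapsto G(Z_t)$. The table compares the two results on a fixed library class, in the usual case $\omega_G(\Delta)\asymp\sqrt\Delta$.

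| | Boussard et al. (2026) | Corollary 1 |
|---|---|---|
| Step | $\Delta\lesssim\delta^2s^4$ | fixed, for example $\tau/2$ |
| Horizon | at least $s^{-4}$ | $s^{-2-\eta}\log(1/\delta)$ |
| Samples | at least $\delta^{-2}s^{-8}$ | $s^{-2-\eta}\log(1/\delta)$ |
| Initial history | stationary | arbitrary, adding $\lVert\varphi\rVert^2$ to $\log(1/\delta)$ |

Their theorem covers locally Lipschitz dissipative drifts outside Assumption 2, and ours does not replace it there. By Proposition 1(i), no fixed-step theorem can hold in that full generality.
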